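\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{latexsym,amsfonts,amsmath,amssymb}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\I{\mathbb{I}}
\def\PP{\mathsf{P}}
\def\EE{\mathsf{E}}

\begin{document}
\title{On uniform absorption and uniform stability of controlled diffusions: a sharp threshold for the drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\par\noindent{\bf Abstract:} In this paper, we determine how fast the drift of a uniformly elliptic controlled diffusion in $\R^d$, $d\ge 2$, has to decay for the following implication to hold: if every stationary strategy is positive recurrent, then the invariant distributions are tight and the hitting times of balls are uniformly integrable. The action space is compact, and only the drift is controlled. The implication holds if the drift is $O(1/|x|)$ uniformly in the action. For every positive, nondecreasing and unbounded function $K$, it fails for some model with the identity diffusion matrix and a smooth drift bounded by $K(|x|)/|x|$. In particular, the affirmative answer stated by Arapostathis and Borkar (2010) for nondegenerate diffusions does not hold in general. If the diffusion matrix is the identity and a control ranging over a ball is added to a bounded drift, then the implication can fail only at the largest radius for which its hypothesis holds, and it does fail there for a suitable drift. The construction also gives a nearest-neighbour walk on $\Z^d$ with two actions that is absorbing but not uniformly absorbing.
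\bigskip

\par\noindent{\bf Keywords:} Controlled diffusions. Markov decision processes. Uniformly absorbing model. Uniform stability. Ergodic control.
\bigskip

\par\noindent{\bf AMS 2020 subject classification:} 93E20, 93E15, 90C40, 60J60

\section{Introduction}\label{sIntro}

In this paper, we consider a controlled diffusion
\[
dX_t=b(X_t,A_t)\,dt+\sigma(X_t)\,dW_t
\]
in $\R^d$ with a compact action space, a bounded drift and a uniformly elliptic diffusion matrix. A stationary strategy is called stable if it makes the process positive recurrent. The model is called blanket stable if all its stationary strategies are stable, and uniformly stable if, in addition, their invariant distributions form a tight family. Tightness is what provides optimal stationary strategies for long run average problems with general bounded continuous costs, see \cite[Chapter 3]{ABG}. Blanket stability, on the other hand, can be checked one strategy at a time. It is therefore important to know whether it already implies uniform stability.

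The same distinction is familiar for Markov decision processes (MDPs) with total cost. An MDP is absorbing if the time to reach the cemetery is integrable under each strategy. It is uniformly absorbing \cite{FP} if this time is uniformly integrable over the strategies. Piunovskiy and Zhang \cite{PZ} proved that, for semi-continuous absorbing MDPs, uniform absorption is equivalent to the continuity of the projection from strategic measures to occupation measures. They also gave an absorbing MDP in which this continuity fails. Dufour and Prieto-Rumeau \cite{DP1,DP2} added compactness of the space of occupation measures to the list of equivalent properties. The example in \cite{PZ}, like the average cost example of Fisher and Ross \cite{FR}, uses jumps of unbounded length and transition probabilities that tend to zero. It leaves open whether local and elliptic dynamics can behave in the same way.

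The question whether blanket stability implies tightness was raised for controlled Markov chains in the survey \cite{Survey}. Arapostathis and Borkar \cite{AB} took it up for nondegenerate diffusions. They proved that blanket stability gives a uniform bound on mean hitting times, and the abstract of \cite{AB} states that the question has an affirmative answer for such diffusions.

Our first contribution is to show that the answer is negative in every dimension $d\ge2$, see Theorem \ref{tNeg}. In the counterexample, $\sigma$ is the identity matrix, and the drift is smooth and affine in a scalar action. The drift is bounded by $K(|x|)/|x|$, where $K$ may tend to infinity as slowly as one wishes. The same model has a bounded smooth cost for which no stationary strategy is average optimal. We verify the example directly and do not examine the argument of \cite{AB}. The uniform bound on mean hitting times obtained there is not affected.

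Our second contribution is that the counterexample cannot be improved. If $|x||b(x,a)|$ is bounded, then blanket stability does imply uniform stability and uniform absorption, see Theorem \ref{tPos}. In that case one stationary strategy has, up to constants, the heaviest tail at all scales simultaneously. Thus the rate $1/|x|$, known since Lamperti \cite{Lamperti} as the critical one for the recurrence of a single process, is exactly where the implication stops being true.

We also treat two related models. Theorem \ref{tBall} concerns the identity diffusion matrix and the drift $b_0(x)+a$ with $|a|\le\theta$, where $b_0$ is bounded and need not decay. Here the implication can fail for at most one value of $\theta$, and for a suitable $b_0$ it does fail. Theorem \ref{tWalk} returns to MDPs. It shows that the phenomenon of \cite{PZ} occurs for a nearest-neighbour walk on $\Z^d$, $d\ge2$, whose transition probabilities converge at infinity to those of the simple random walk.

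The idea behind the counterexamples is taken from \cite[Example 1]{PZ}: one action plays ``double or nothing'', and the other converts the stake into time. What is new is a way of performing this conversion with an almost vanishing drift, by steering the process along the level sets of a Lyapunov function. To the best of our knowledge, Theorems \ref{tNeg}--\ref{tWalk} have not appeared before.

The paper is arranged in the following way. Section \ref{sModel} introduces the model, and Section \ref{sFacts} collects the known results that we use. The theorems are stated in Section \ref{sMain}. Section \ref{sExample} contains the main example and its consequences for optimal control. All proofs of new statements are in Section \ref{sProof}, and Section \ref{sConcl} concludes.

\section{Model description}\label{sModel}

We write $|\cdot|$ for the Euclidean norm, $S_r:=\{x:|x|=r\}$, $D$ for the Euclidean gradient, $D^j$ for derivatives of order $j$, and $\I\{\cdot\}$ for an indicator. The letter $C$ denotes finite positive constants whose values may change from line to line.

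A diffusion model has the following primitives.
\begin{itemize}
\item The action space ${\bf A}$ is a nonempty compact metric space.
\item The drift $b:\R^d\times{\bf A}\to\R^d$ is bounded and continuous, and locally Lipschitz in $x$ uniformly in $a$.
\item The matrix $\sigma(x)$ is locally Lipschitz, and $\lambda^{-1}|y|^2\le|\sigma(x)^\top y|^2\le\lambda|y|^2$ for some $\lambda\ge1$ and all $x,y\in\R^d$.
\end{itemize}
For a probability measure $m$ on ${\bf A}$, put $b(x,m):=\int b(x,a)m(da)$.

\begin{definition}
A strategy $\pi$ consists of a filtered probability space with a $d$-dimensional Brownian motion $W$ and a progressively measurable process $\{\pi_t\}$ of probability measures on ${\bf A}$. The controlled process solves $dX_t=b(X_t,\pi_t)dt+\sigma(X_t)dW_t$. The strategy is stationary if $\pi_t=v(X_t)$ for a Borel mapping $v$, with which it is then identified. It is deterministic stationary if, moreover, $v$ takes values in ${\bf A}$, regarded as the set of Dirac measures.
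\end{definition}
Each Borel mapping $v$ defines a unique solution, which is a strong Markov process, see \cite[Section 2.2]{ABG}. We use $\PP^\pi_x$ and $\EE^\pi_x$ when $X_0=x$, and put
\[
L^au:=\tfrac12{\rm tr}(\sigma\sigma^\top D^2u)+b(\cdot,a)\cdot Du,\qquad Mu:=\max_{a\in{\bf A}}L^au,\qquad T_r:=\inf\{t\ge0:X_t\in S_r\}.
\]
The operator $L^v$ is defined in the same way with the drift $b(x,v(x))$.

\begin{definition}\label{dStable}
A stationary strategy $v$ is stable if the corresponding Markov process has an invariant probability measure, denoted by $\mu_v$. The model is blanket stable if every stationary strategy is stable. It is uniformly stable if it is blanket stable and the family of all the measures $\mu_v$ is tight.
\end{definition}

\begin{definition}\label{dAbs}
A diffusion model is absorbing if $\EE^\pi_x[T_r]<\infty$ for all $\pi$ and all $|x|>r>0$. It is uniformly absorbing if, for all $|x|>r>0$,
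\[
\lim_{n\to\infty}\sup_\pi\EE^\pi_x[(T_r-n)^+]=0.
\]
\end{definition}

By a \emph{controlled walk} we mean a discrete-time MDP on $\Z^d$ with finitely many actions which moves only to nearest neighbours, the probabilities of all these moves being bounded away from zero. For a controlled walk, $L^au(x):=\sum_yp(y|x,a)u(y)-u(x)$, and time integrals are read as sums. Every stationary strategy gives an irreducible chain, and Definition \ref{dStable} applies as it stands. Let $T_0$ be the hitting time of the origin. As in \cite{FP,PZ}, the walk is absorbing, or uniformly absorbing, at $0$ for the initial state $x$ if the corresponding condition of Definition \ref{dAbs} holds for this $x$ with $T_0$ in place of $T_r$.

\section{Some relevant facts}\label{sFacts}

\subsection{Facts about stable strategies}

\begin{proposition}\label{pCycle}
In a diffusion model, a stationary strategy $v$ is stable if and only if $\EE^v_x[T_r]<\infty$ for all $|x|>r>0$. In that case $\mu_v$ is unique and has the following form. Let $0<r<r'$, and let $\tau$ be the first visit to $S_{r'}$ after $T_r$. There is a probability measure $\nu$ on $S_{r'}$ such that $X_\tau$ has the law $\nu$ under $\PP^v_\nu$, and for every bounded Borel function $g$,
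\begin{equation}\label{eCycle}
\int g\,d\mu_v=\frac{1}{\EE^v_\nu[\tau]}\,\EE^v_\nu\left[\int_0^\tau g(X_t)dt\right].
\end{equation}
\end{proposition}
\par\noindent\textit{Proof.} See \cite[Chapter 4]{Kh} and \cite[Section 2.6]{ABG}. $\hfill\Box$

\begin{proposition}\label{pRec}
If a diffusion model is blanket stable, then $\sup_v\EE^v_x[T_r]<\infty$ for all $|x|>r>0$, where the supremum is over the stationary strategies.
\end{proposition}
\par\noindent\textit{Proof.} This is the uniform recurrence theorem of \cite{AB}; see also \cite[Section 3.3]{ABG}. $\hfill\Box$
\medskip

Proposition \ref{pRec} is used only for Theorem \ref{tBall}(a).

In dimension one, blanket stability always implies uniform stability, for an elementary reason. The density of $\mu_v$ is
\[
C_v\,\sigma^{-2}(x)\exp\left(\int_0^x2b(y,v(y))\sigma^{-2}(y)dy\right),
\]
and the constants $C_v$ are bounded. A strategy that maximizes $xb(x,a)$ over $a$ maximizes the exponent at all points $x$ at once.

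\subsection{Facts about elliptic equations}

\begin{proposition}\label{pPDE}
Let $\kappa\ge0$ be a constant.
\begin{itemize}
\item[(a)] In an annulus $\{r<|x|<R\}$, the equation $Mu=-\kappa$ has a $C^2$ solution that is continuous up to the boundary and takes prescribed constant values on $S_r$ and $S_R$. For every $C^2$ function $u$ there is a deterministic stationary strategy $v$ with $L^vu=Mu$, which we call a selector of $u$.
\item[(b)] Let $v$ be stationary, and let $u\ge0$ be a $C^2$ solution of $L^vu=-\kappa$ in the ball $B(x,2\rho)$. Then
\[
\sup_{B(x,\rho)}u\le C\Big(\inf_{B(x,\rho)}u+\kappa\rho^2\Big).
\]
If $\sigma$ is the identity matrix, then also $\rho|Du(x)|\le C(u(x)+\kappa\rho^2)$. Here $C$ depends only on $d$, $\lambda$ and an upper bound for $\rho|b|$ on $B(x,2\rho)\times{\bf A}$.
\item[(c)] A locally bounded sequence of $C^2$ solutions of $Mu=-\kappa$ has a subsequence that converges locally in $C^2$.
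\end{itemize}
\end{proposition}
\par\noindent\textit{Proof.} Selectors exist by measurable selection. Thus a solution of $Mu=-\kappa$ solves a linear equation with bounded coefficients, and the maximum principle and the $W^{2,p}$ estimates of \cite[Chapter 9]{GT} apply to it. With these a priori bounds, the existence in (a) follows from \cite[Theorem 11.4]{GT}, and (c) follows from the interior Schauder estimates. Part (b) is the Krylov--Safonov inequality \cite[Theorems 9.20 and 9.22]{GT}, combined with \cite[Theorem 9.11]{GT} for the gradient. $\hfill\Box$

\section{Main results}\label{sMain}

The first result shows that blanket stability does not imply uniform stability, even for a very small controlled perturbation of Brownian motion.

\begin{theorem}\label{tNeg}
Let $d\ge2$, and let $K:[0,\infty)\to(0,\infty)$ be nondecreasing and unbounded. There is a diffusion model with ${\bf A}=[1,2]$, with $\sigma$ equal to the identity matrix, and with a $C^\infty$ drift that is affine in $a$ and satisfies $|x||b(x,a)|\le K(|x|)$, for which the following assertions hold.
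\begin{itemize}
\item[(a)] The model is blanket stable and absorbing. Moreover, $\sup_\pi\EE_x^\pi[T_r]<\infty$ for all $|x|>r>0$.
\item[(b)] The model is not uniformly stable. Already the invariant distributions of the deterministic stationary strategies are not tight.
\item[(c)] The model is not uniformly absorbing.
\end{itemize}
\end{theorem}
The proof is in Subsection \ref{ssNeg}. The second result shows that the unboundedness of $K$ cannot be dropped.

\begin{theorem}\label{tPos}
Consider a diffusion model with $d\ge2$ and $\sup_{x,a}|x||b(x,a)|<\infty$. If every deterministic stationary strategy is stable, then the model is uniformly stable and uniformly absorbing. Moreover, for each $r>0$ there are a deterministic stationary strategy $v^*$ and a constant $C$ such that
\begin{equation}\label{eDom}
\sup_\pi\EE^\pi_x\left[\int_0^{T_r}\I\{|X_t|\ge2\rho\}dt\right]\le C\,\EE^{v^*}_x\left[\int_0^{T_r}\I\{|X_t|>\rho\}dt\right]
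\end{equation}
whenever $\rho\ge2r$ and $r<|x|\le\rho$.
\end{theorem}
The proof is in Subsection \ref{ssPos}. The two theorems give an exact threshold. Let $d\ge2$, and let $K$ be positive and nondecreasing. Then blanket stability implies uniform stability for all diffusion models with $|x||b(x,a)|\le K(|x|)$ \emph{if and only if $K$ is bounded}.

Next we allow drifts that do not decay, but let the control act in all directions. For a bounded locally Lipschitz vector field $b_0$ and $\theta\ge0$, denote by ${\cal M}(b_0,\theta)$ the model
\[
dX_t=(b_0(X_t)+A_t)\,dt+dW_t,\qquad {\bf A}=\{a\in\R^d:|a|\le\theta\}.
\]

\begin{theorem}\label{tBall}
Let $d\ge2$ and $\theta>0$.
\begin{itemize}
\item[(a)] If ${\cal M}(b_0,\theta)$ is blanket stable, then ${\cal M}(b_0,\theta')$ is uniformly stable and uniformly absorbing for each $\theta'\in[0,\theta)$.
\item[(b)] There is a bounded $C^\infty$ vector field $b_0$ such that ${\cal M}(b_0,\theta)$ has properties (a)--(c) of Theorem \ref{tNeg}.
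\end{itemize}
\end{theorem}

The last result concerns MDPs.

\begin{theorem}\label{tWalk}
Let $d$ and $K$ be as in Theorem \ref{tNeg}. There is a controlled walk on $\Z^d$ with two actions, satisfying $|x|\,|p(y|x,a)-\frac1{2d}|\le K(|x|)$ for all neighbours $x,y$, for which the following assertions hold.
\begin{itemize}
\item[(a)] The walk is blanket stable but not uniformly stable.
\item[(b)] For every initial state $x\ne0$, it is absorbing but not uniformly absorbing at $0$.
\end{itemize}
\end{theorem}
These two theorems are proved in Subsections \ref{ssBall} and \ref{ssWalk}. If the walk in Theorem \ref{tWalk} is started at $x\ne0$ and stopped at the origin, then its projection mapping is discontinuous by \cite[Theorem 2]{PZ}, and its space of occupation measures is not compact by \cite{DP2}.

\section{Example}\label{sExample}

We now construct the model for Theorem \ref{tNeg}. Write $x=e^s\omega$ with $s\in\R$ and $\omega=(\omega_1,\dots,\omega_d)\in S_1$. The symbols $\nabla$ and $\Delta=\partial_s^2+\Delta_\omega$ denote the gradient and the Laplacian of the cylinder $\R\times S_1$ with the product metric. Tangent vectors of the cylinder are regarded as vectors in $\R^d$, the direction $\partial_s$ being identified with $\omega$. Then
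\begin{equation}\label{ePolar}
|x|Du=\nabla u,\qquad |x|^2{\rm tr}\,D^2u=\Delta u+(d-2)\partial_su,\qquad |\nabla\omega_i|^2=1-\omega_i^2,\qquad\Delta\omega_i=-(d-1)\omega_i.
\end{equation}

We need a slowly growing function. Choose $1\le s_1<s_2<\cdots$ with $\min\{s_n,K(e^{s_n})\}\ge(n+1)^4$, and put
\[
f(s):=\sum_{n=1}^\infty\frac{s}{s+2^ns_n},\qquad\gamma(s):=\frac{f'(s)}{f(s)^2},\qquad s>0.
\]
The function $f$ is smooth, increasing, concave and unbounded. On $[s_n,s_{n+1})$ it does not exceed $n+1$. Hence
\begin{equation}\label{eSlow}
f(s)^4\le\min\{s,K(e^s)\},\qquad s\ge s_1.
\end{equation}
When the argument of $f$, $f'$ or $\gamma$ is omitted, it is $s$.

\begin{example}\label{exMain}
For large $s$ and $a\in{\bf A}=[1,2]$, define
\begin{eqnarray*}
&&k:=f'\cdot(1-\omega_2^2)+\gamma,\qquad \varphi:=2s-\ln k,\qquad w:=e^\varphi=|x|^2/k,\\
&&\xi^a:=(2-a)\nabla\omega_1+(a-1)\nabla\omega_2,\\
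&&\alpha^a:=\frac{\frac12|\nabla\varphi|^2-k-\frac12\Delta\varphi-f^2\,\xi^a\cdot\nabla\varphi}{\partial_s\varphi},\qquad \zeta^a:=f^2\xi^a+\alpha^a\omega.
\end{eqnarray*}
(We check below that $\partial_s\varphi\to2$.) Let $\sigma$ be the identity matrix, and let
\[
b(x,a):=\frac{\chi(x)}{|x|}\left(\zeta^a-\nabla\varphi-\frac{d-2}{2}\,\omega\right),
\]
where $\chi:\R^d\to[0,1]$ is smooth, vanishes on a sufficiently large ball, and equals $1$ outside a larger ball. Finally, extend $w$ to a smooth positive function on $\R^d$ without changing it near the support of $\chi$.
\end{example}

The coefficient $\alpha^a$ is chosen so that $L^aw=-1$ outside a ball, for every action $a$. So $w(X_t)$ is a fortune which pays for time at unit rate and is otherwise staked in a fair game. The control only moves the process along the level sets of $w$, and the position on a level set determines how fast the game is played. Roughly, a fraction $k$ of the fortune is spent while it doubles. Action 2 holds $\omega$ near the second coordinate axis, where $k$ is of order $\gamma$, an integrable function of $s$. Under this action part of the fortune is never spent. Action 1 holds $\omega$ near the first coordinate axis, where $k$ is of order $f'$, which is not integrable. Under this action the whole fortune is converted into time.

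The example also affects the average cost problem. For a bounded continuous cost $c(x,a)$ and a stable strategy $v$, put
\[
J(v):=\int_{\R^d}\int_{\bf A}c(x,a)\,v(x)(da)\,\mu_v(dx).
\]

\begin{proposition}\label{pOpt}
\begin{itemize}
\item[(a)] In Example \ref{exMain}, the function $c_0:=1+L^aw$ does not depend on $a$, and is smooth with compact support. For the cost $c(x,a):=c_0(x)+(2-a)/(1+|x|^2)$, the infimum of $J$ over the stationary strategies equals $1$ and is not attained.
\item[(b)] In every diffusion model that is blanket stable but not uniformly stable, there is a bounded smooth cost depending only on $|x|$ for which the infimum of $J$ over the stationary strategies is not attained.
\end{itemize}
\end{proposition}
The proof is in Subsection \ref{ssOpt}.

\section{Proof of the statements}\label{sProof}

\subsection{Auxiliary estimates}

Bounds obtained from Dynkin's formula for all strategies also hold conditionally on the past at a stopping time, and we use this without further comment. Dynkin's formula for $e^{Cx_1}$ with a large $C$ shows that the mean exit time from a ball is bounded over all strategies and starting points.

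\begin{lemma}\label{lBarrier}
Consider a diffusion model. Let $0<r<R$, and suppose that $|x||b(x,a)|\le K_0$ for $|x|\le2R$. There is a constant $C$, depending only on $d$, $\lambda$, $K_0$ and $R/r$, with the following properties.
\begin{itemize}
\item[(a)] There is a $C^2$ function $\psi$ with $0\le\psi\le CR^2$ and $L^a\psi(x)\le-\I\{|x|\le R\}$ for all $|x|\ge r$ and $a\in{\bf A}$. Consequently, for all $\pi$ and $|x|\ge r$, the mean time spent in $\{|y|\le R\}$ before $T_r$ is at most $CR^2$.
\item[(b)] If $R\ge3r$ and $|x|=2r$, then the mean time needed to move a distance $r$ from $x$ is at least $r^2/C$ under every strategy.
\end{itemize}
\end{lemma}
\par\noindent\textit{Proof.} (a) Let $g(x):=(4R^2-|x|^2)^+$. For an integer $q\ge3$ and $|x|\ge r$,
\[
L^ag^q\ge qg^{q-2}\left[2(q-1)r^2/\lambda-4R^2(d\lambda+2K_0)\right].
\]
For $q$ large, the right-hand side is at least $R^2g^{q-2}$. Since $g\ge3R^2$ on $\{|x|\le R\}$, we can take
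\[
\psi:=\frac{(4R^2)^q-g^q}{(3R^2)^{q-2}R^2}.
\]

(b) On $B(x,r)$ the function $u(y):=|y-x|^2$ satisfies $L^au\le d\lambda+2K_0$. Apply Dynkin's formula. $\hfill\Box$

\begin{lemma}\label{lTail}
Suppose that, in a diffusion model, for all $r'>r>0$,
\[
t_{r,r'}(R):=\sup_{x\in S_{r'}}\sup_\pi\EE^\pi_x\left[\int_0^{T_r}\I\{|X_t|>R\}dt\right]\to0\quad\mbox{as }R\to\infty.
\]
Then the model is uniformly absorbing and uniformly stable.
\end{lemma}
\par\noindent\textit{Proof.} Let $x\in S_{r'}$, and let $C_R$ be the bound in Lemma \ref{lBarrier}(a). For large $R$ we have $\sup_\pi\EE^\pi_x[T_r]\le t_{r,r'}(R)+C_R<\infty$. So the model is absorbing, and it is blanket stable by Proposition \ref{pCycle}. Applying Lemma \ref{lBarrier}(a) at time $n$, we get
\[
\EE^\pi_x[(T_r-n)^+]\le t_{r,r'}(R)+C_R\PP^\pi_x(T_r>n)\le t_{r,r'}(R)+C_R\EE^\pi_x[T_r]/n.
\]
Letting $n\to\infty$ and then $R\to\infty$ gives uniform absorption. Finally, use (\ref{eCycle}) with $r=1$ and $r'=2$. By Lemma \ref{lBarrier}(b), the mean of $\tau$ is bounded below uniformly in $v$. Hence $\mu_v(|x|>R)\le Ct_{1,2}(R)$ for $R\ge2$ and all $v$. $\hfill\Box$

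\subsection{Proof of Theorem \ref{tNeg}}\label{ssNeg}

The following criterion serves for all three counterexamples.

\begin{lemma}\label{lCrit}
Consider a diffusion model or a controlled walk. Let $w,V,h$ be positive functions on the state space, of class $C^2$ in the diffusion case, such that $h\le w$, and $h\to\infty$ and $V/w\to\infty$ as $|x|\to\infty$. Suppose that there are $r_0,\varepsilon>0$ and deterministic stationary strategies $v^1,v^2$ such that, for $|x|>r_0$,
\begin{itemize}
\item[(i)] $L^aw\le-\varepsilon$ for all $a\in{\bf A}$;
\item[(ii)] $L^{v^2}h\ge0$;
\item[(iii)] $L^{v^1}(w^2)\ge0$ and $L^{v^2}(w^2)\ge0$;
\item[(iv)] $L^{v^1}w\ge-1$ and $L^{v^1}V\le0$.
\end{itemize}
For a walk, suppose also that $w(y)\le2w(x)$ whenever $|x|>r_0$ and $y$ is a neighbour of $x$. Then assertions (a)--(c) of Theorem \ref{tNeg} hold in the diffusion case, and assertions (a) and (b) of Theorem \ref{tWalk} hold for a walk.
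\end{lemma}
\par\noindent\textit{Proof.} Put
\[
T:=\inf\{t:|X_t|\le r_0\},\qquad\vartheta_N:=\inf\{t:w(X_t)\ge N\},\qquad w_0:=\max_{|y|\le r_0}w(y).
\]
By (i), $\EE^\pi_x[T]\le w(x)/\varepsilon$ for all $\pi$. Choose $r_1>r_0$ such that $h(x)\ge w_0+1$ for $|x|\ge r_1$. Let $v_R$ be the deterministic stationary strategy equal to $v^2$ on $\{w<R\}$ and to $v^1$ on $\{w\ge R\}$. We claim that
\begin{equation}\label{eEscape}
\EE^{v_R}_x\left[\int_0^T\I\{w(X_t)>R\}dt\right]\ge\frac1{64}\qquad\mbox{if }|x|\ge r_1\mbox{ and }R>\max\{w(x),2w_0\}.
\end{equation}
In the three steps below, Dynkin's formula is applied only up to exit times from bounded sets.

First, the strategy $v_R$ agrees with $v^2$ before $\vartheta_R$. On $\{\vartheta_R<T\}$ we have $h\le w\le2R$ at time $\vartheta_R$. By (ii), $w_0+1\le h(x)\le w_0+2R\,\PP^{v_R}_x(\vartheta_R<T)$, so that
\begin{equation}\label{eReach}
\PP^{v_R}_x(\vartheta_R<T)\ge\frac1{2R}.
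\end{equation}

Second, let $R\le w(y)<2R$. By (iii), $R^2\le w_0^2+16R^2\,\PP^{v_R}_y(\vartheta_{2R}<T)$. Hence $\PP^{v_R}_y(\vartheta_{2R}<T)\ge1/32$. This bound is trivial if $w(y)\ge2R$.

Third, let $w(z)\ge2R$ and $\varsigma:=\inf\{t:w(X_t)\le R\}$. Then $\varsigma\le T$, and $v_R$ agrees with $v^1$ before $\varsigma$. By (iv), for $N>w(z)$,
\[
2R\le w(z)\le R+2N\,\PP^{v_R}_z(\vartheta_N<\varsigma)+\EE^{v_R}_z[\varsigma],\qquad
\PP^{v_R}_z(\vartheta_N<\varsigma)\le\frac{V(z)}{\inf_{\{w\ge N\}}V}=o(1/N).
\]
Hence $\EE^{v_R}_z[\varsigma]\ge R$. The three estimates and the strong Markov property give (\ref{eEscape}).

As $R\to\infty$, the sets $\{w>R\}$ recede to infinity. The coefficients, or the jumps, are bounded. Therefore, for fixed $n$ and $x$, the mean time spent in $\{w>R\}$ during $[0,n]$ tends to zero uniformly in the strategy. It follows from (\ref{eEscape}) that
\begin{equation}\label{eNotUA}
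\sup_\pi\EE^\pi_x[(T-n)^+]\ge\frac1{64}\qquad\mbox{for all }n\mbox{ and }|x|\ge r_1.
\end{equation}

Consider the diffusion case. Here (\ref{eNotUA}) proves (c). For $r\ge r_0$ the bound in (a) follows from (i). For $r<r_0$, take $\psi$ from Lemma \ref{lBarrier}(a) with $R=r_0$. For a large $C$, we have $L^a(w+C\psi)\le-\varepsilon$ on $\{|x|\ge r\}$, and the bound follows again. Blanket stability is then given by Proposition \ref{pCycle}. Now apply (\ref{eCycle}) with the radii $r_0$ and $r_1$. The mean of $\tau$ is bounded above uniformly in the strategy. So (\ref{eEscape}) gives $\liminf_{R\to\infty}\mu_{v_R}(w>R)>0$, which proves (b).

Consider a walk. From any point of the finite set $\{|x|\le r_0\}$, the origin is reached within a bounded number of steps with probability bounded away from zero, under every strategy. After an unsuccessful attempt the walk is in a fixed bounded set, and by (i) it returns to $\{|x|\le r_0\}$ in bounded mean time. Thus $\sup_\pi\EE^\pi_x[T_0]<\infty$ for all $x$, and the mean return time to $0$ is bounded over all strategies. So the walk is absorbing and blanket stable.

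From any state, the walk moves straight away from the origin to a fixed point of $\{|y|\ge r_1\}$ with probability bounded away from zero over all strategies. Hence (\ref{eNotUA}) excludes uniform absorption for each $x\ne0$. For the same reason, (\ref{eEscape}) bounds from below the mean time spent in $\{w>R\}$ during an excursion from $0$ under $v_R$, uniformly in large $R$. Dividing by the mean length of the excursion, we get $\liminf_{R\to\infty}\mu_{v_R}(w>R)>0$. $\hfill\Box$

\begin{lemma}\label{lEx}
Example \ref{exMain} is well defined. If $\chi$ vanishes on a sufficiently large ball, then $|b|\le1/2$ and $|x||b(x,a)|\le K(|x|)$. There are smooth positive functions $V$ and $h\le w$ on $\R^d$, with $V/w\to\infty$ and $h/w\to1$ at infinity, such that for all large $|x|$ and all $a\in[1,2]$,
\begin{equation}\label{eIneq}
L^aw=-1,\qquad L^1V\le-1,\qquad L^2h\ge1,\qquad L^a(w^2)\ge w\ge|x|^2.
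\end{equation}
Moreover, for each $j\ge0$ there is $C_j$ such that, for all large $|x|$,
\begin{equation}\label{eTame}
|b(x,a)|\le\frac{\ln|x|}{|x|},\qquad|D^jw|+|D^jV|+|D^jh|\le|x|^{2-j}(\ln|x|)^{C_j}.
\end{equation}
\end{lemma}
\par\noindent\textit{Proof.} All estimates in this proof hold for large $s$, uniformly in $\omega$ and $a$.

\textit{Step 1: the coefficients.} Termwise differentiation and concavity give
\begin{equation}\label{ef}
\frac{1}{Cs^2}\le f'\le\frac fs,\qquad|f^{(j+1)}|\le\frac{(j+1)!\,f'}{s^j},\qquad f'(3s)\ge\frac{f'(s)}9,\qquad f(3s)\le3f(s).
\end{equation}
Therefore $\gamma$ is decreasing, $\gamma(3s)\ge\gamma(s)/81$, and $|\gamma^{(j)}|\le C_j\gamma/s^j$. With (\ref{eSlow}), we obtain
\[
\frac1{Cs^3}\le\gamma\le k\le2f'\to0,\qquad|\partial_s^jk|\le\frac{C_jk}{s^j}.
\]
Hence $2s\le\varphi\le3s$, $\partial_s\varphi=2+O(1/s)$ and $\partial_s^2\varphi=O(1/s^2)$. The angular derivatives satisfy
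\[
|\nabla_\omega\varphi|=\frac{2|\omega_2|\sqrt{1-\omega_2^2}}{1-\omega_2^2+f^{-2}}\le f,\qquad
|\Delta_\omega\varphi|\le\frac{|\Delta_\omega k|}k+|\nabla_\omega\varphi|^2\le Cf^2.
\]
If $\omega_1^2\ge1/2$, then $\omega_2^2\le1/2$ and $|\nabla_\omega\varphi|\le2$. Otherwise $f^2\le2f^2(1-\omega_1^2)$. In both cases,
\begin{equation}\label{eGrad}
3\le|\nabla\varphi|^2\le10+2f^2(1-\omega_1^2).
\end{equation}
It follows that $|\alpha^a|\le Cf^3$ and $|x||b(x,a)|\le Cf^3\le f^4$. By (\ref{eSlow}), this proves all the stated bounds on $b$.

\textit{Step 2: a Doob transform.} Let $Q^a:=\frac12\Delta+\zeta^a\cdot\nabla$. The definition of $\alpha^a$ says that
\begin{equation}\label{eQphi}
Q^a\varphi=\tfrac12|\nabla\varphi|^2-k.
\end{equation}
By (\ref{ePolar}), $|x|^2L^a=Q^a-\nabla\varphi\cdot\nabla$ where $\chi=1$. Hence, for a smooth function $F$,
\[
|x|^2L^a(e^\varphi F)=e^\varphi\left[Q^aF+\left(Q^a\varphi-\tfrac12|\nabla\varphi|^2\right)F\right]=w(Q^aF-kF).
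\]
Since $w=|x|^2/k$, this reads
\begin{equation}\label{eDoob}
L^a(wF)=\frac{Q^aF}{k}-F.
\end{equation}
Taking $F=1$ gives $L^aw=-1$. Then, by (\ref{eGrad}) and $k\le1$,
\[
L^a(w^2)=-2w+|Dw|^2=w\left(|\nabla\varphi|^2/k-2\right)\ge w\ge|x|^2.
\]

We need one more identity. Let $g$ be $f'$ or $\gamma$, and let $i\in\{1,2\}$. By (\ref{ePolar}),
\begin{eqnarray}
Q^i(g(s)\omega_i)&=&g\cdot\left(f^2(1-\omega_i^2)-\tfrac{d-1}2\omega_i\right)+\omega_i\left(\tfrac12g''+\alpha^ig'\right)\nonumber\\
&=&g\cdot\left(f^2(1-\omega_i^2)+O(1)\right),\label{eCorr}
\end{eqnarray}
because $|g''|\le Cg/s^2$ and $|\alpha^ig'|\le Cf^3g/s\le Cg$.

\textit{Step 3: the function $V$.} Put $F:=f(\varphi)-2f'(s)\omega_1$, so that $F\to\infty$. By (\ref{eQphi}), the concavity of $f$, the inequality $\varphi\ge s$ and (\ref{eGrad}),
\[
Q^1(f(\varphi))\le\tfrac12f'(\varphi)|\nabla\varphi|^2\le f'\cdot\left(5+f^2(1-\omega_1^2)\right).
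\]
Together with (\ref{eCorr}), this gives a constant $C_*$ such that, as soon as $f^2\ge C_*$,
\[
Q^1F\le f'\cdot\left(C_*-f^2(1-\omega_1^2)\right)\le C_*f'\,\omega_1^2\le C_*k.
\]
The last inequality holds because $\omega_1^2\le1-\omega_2^2$. By (\ref{eDoob}), the function $V:=wF$ satisfies $L^1V\le C_*-F\le-1$.

\textit{Step 4: the function $h$.} Note that $(1/f)'=-\gamma$. By (\ref{eQphi}), (\ref{eGrad}) and Step 1,
\[
Q^2\left(\frac1{f(\varphi)}\right)=-\gamma(\varphi)\left[\left(\tfrac12+O(1/s)\right)|\nabla\varphi|^2-k\right]\le-\gamma(\varphi)\le-\frac{\gamma(s)}{81}.
\]
By (\ref{eCorr}), $Q^2(\gamma(s)\omega_2)=f'\cdot(1-\omega_2^2)+O(\gamma)=k+O(\gamma)$. Hence, for a sufficiently large constant $C^*$, the function
\[
G:=\frac{C^*}{f(\varphi)}-2\gamma(s)\omega_2
\]
satisfies $Q^2G\le-2k$. Clearly $G\to0$. Also $G>0$, since $f(\varphi)\le3f$ and $\gamma=o(1/f)$. By (\ref{eDoob}), the function $h:=w(1-G)$ satisfies $L^2h\ge2-(1-G)\ge1$. Modifying $F$ and $G$ on a bounded set, we obtain $V$ and $h$ on all of $\R^d$.

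\textit{Step 5: derivatives.} All derivatives of $k$ on the cylinder are bounded, and $k\ge1/(Cs^3)$. So each derivative on the cylinder of $1/k$, $\varphi$, $F$ and $G$ is bounded by a power of $s$. Their Euclidean derivatives of order $j$ are then bounded by $|x|^{-j}$ times a power of $s$. Since $w=|x|^2/k$, the second bound in (\ref{eTame}) follows. $\hfill\Box$
\medskip

\par\noindent\textit{Proof of Theorem \ref{tNeg}.} The drift in Example \ref{exMain} is smooth and affine in $a$, and it obeys the required bound by Lemma \ref{lEx}. By (\ref{eIneq}), Lemma \ref{lCrit} applies with $v^1\equiv1$, $v^2\equiv2$ and $\varepsilon=1$. $\hfill\Box$

\subsection{Proof of Theorem \ref{tPos}}\label{ssPos}

\par\noindent\textit{Proof of Theorem \ref{tPos}.} Since $d\ge2$, the sphere $S_\rho$ is connected. It can be covered by a number of balls of radius $\rho/8$ with centres on $S_\rho$, this number not depending on $\rho$. As $|x||b(x,a)|$ is bounded, Proposition \ref{pPDE}(b) gives a constant $C_H$ with the following property. For every $\rho>0$, every stationary $v$ and every $C^2$ solution $u\ge0$ of $L^vu=0$ in $\{\rho/2<|x|<2\rho\}$,
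\begin{equation}\label{eHarnack}
\max_{S_\rho}u\le C_H\min_{S_\rho}u.
\end{equation}
Fix $r>0$.

\textit{Step 1: the strategy $v^*$.} For $R>r$, let $u_R$ solve $Mu_R=0$ in $\{r<|x|<R\}$, with $u_R=0$ on $S_r$ and $u_R=1$ on $S_R$. By It\^o's formula,
\begin{equation}\label{euR}
\PP^\pi_x(T_R<T_r)\le u_R(x)
\end{equation}
for all $\pi$, with equality for a selector of $u_R$. By Proposition \ref{pPDE}(b), applied to $u_R$ and $1-u_R$, we have $0<u_R<1$ in the open annulus.

Fix $x_0\in S_{2r}$. By Proposition \ref{pPDE}(b,c), along a sequence $R\to\infty$ the functions $u_R/u_R(x_0)$ converge locally in $C^2$ to a positive solution $H$ of $MH=0$ in $\{|x|>r\}$. Using a selector of $u_R$ and (\ref{euR}), we see that $u_R\le u_{2r}\max_{S_{2r}}u_R$ on $\{r\le|x|\le2r\}$. Hence $H\le C_Hu_{2r}$ there, and $H$ extends continuously by $0$ to $S_r$.

Let $v^*$ be a selector of $H$, defined to be constant on $\{|x|\le r\}$. It is stable by assumption. The process $H(X_{t\wedge T_r})$ is a nonnegative supermartingale under every strategy, and a local martingale under $v^*$.

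\textit{Step 2: the increments of $H$.} Let $\rho\ge2r$, and put
\[
\underline H(\rho):=\min_{S_\rho}H,\qquad\overline H(\rho):=\max_{S_\rho}H,\qquad\delta:=\underline H(2\rho)-\underline H(\rho).
\]
Under $v^*$ the process reaches $S_\rho$ from outside almost surely. By the supermartingale property, $H\ge\underline H(\rho)$ on $\{|x|\ge\rho\}$. So (\ref{eHarnack}) applies to $H-\underline H(\rho)$ on the sphere $S_{2\rho}$, and yields
\begin{equation}\label{eIncr}
\overline H(2\rho)-\underline H(\rho)\le C_H\delta.
\end{equation}
For $r<|y|<2\rho$, optional stopping gives
\begin{equation}\label{eTwo}
\frac{H(y)}{\overline H(2\rho)}\le\PP^{v^*}_y(T_{2\rho}<T_r)\le u_{2\rho}(y)\le\frac{H(y)}{\underline H(2\rho)}.
\end{equation}
For the last inequality we used a selector of $u_{2\rho}$. Since $u_{2\rho}(y)<1$, we have $\underline H(\rho)<\overline H(2\rho)$, and thus $\delta>0$ by (\ref{eIncr}).

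At a point of $S_\rho$ where $H$ is minimal, (\ref{eTwo}) gives $1-u_{2\rho}\ge\delta/\underline H(2\rho)$. Applying (\ref{eHarnack}) to $1-u_{2\rho}$, we obtain
\begin{equation}\label{eDown}
1-u_{2\rho}\ge\frac{\delta}{C_H\underline H(2\rho)}\qquad\mbox{on }S_\rho.
\end{equation}

\textit{Step 3: counting crossings.} Let $r<|x|,|x'|\le\rho$. Put $\varsigma_1:=T_{2\rho}$. Let $\varsigma_j'$ be the first visit to $S_\rho$ after $\varsigma_j$, and let $\varsigma_{j+1}$ be the first visit to $S_{2\rho}$ after $\varsigma'_j$. Let $N$ be the number of $j$ with $\varsigma_j<T_r$.

By (\ref{euR}) and (\ref{eTwo}), $\PP^\pi_x(N\ge1)\le H(x)/\underline H(2\rho)$ for every $\pi$. By (\ref{euR}) and (\ref{eDown}), given $N\ge j$, the probability that $N\ge j+1$ is at most $1-\delta/(C_H\underline H(2\rho))$. Hence
\[
\EE^\pi_x[N]\le\frac{C_HH(x)}{\delta}.
\]
Under $v^*$, the time $\varsigma'_j$ is finite whenever $\varsigma_j$ is. So the first inequality in (\ref{eTwo}) and (\ref{eIncr}) give
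\[
\EE^{v^*}_{x'}[N]\ge\frac{H(x')}{\overline H(2\rho)}\sum_{j=0}^\infty\left(\frac{\underline H(\rho)}{\overline H(2\rho)}\right)^j=\frac{H(x')}{\overline H(2\rho)-\underline H(\rho)}\ge\frac{H(x')}{C_H\delta}.
\]

\textit{Step 4: from crossings to time.} We apply Lemma \ref{lBarrier} with the radii $\rho$ and $4\rho$; its constant does not depend on $\rho$. Before $T_r$, the set $\{2\rho\le|y|<4\rho\}$ is visited only during the intervals $[\varsigma_j,\varsigma_j')$ with $j\le N$. Given the past at $\varsigma_j$, each such interval contributes at most $C\rho^2$ to the mean time in this set. It contributes at least $\rho^2/C$ to the mean time in $\{\rho<|y|<4\rho\}$. Step 3 now shows that
\[
\EE^\pi_x\left[\int_0^{T_r}\I\{2\rho\le|X_t|<4\rho\}dt\right]\le C\,\frac{H(x)}{H(x')}\,\EE^{v^*}_{x'}\left[\int_0^{T_r}\I\{\rho<|X_t|<4\rho\}dt\right].
\]
Sum this over $\rho,2\rho,4\rho,\dots$. Each point lies in at most two of the annuli on the right, so
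\[
\EE^\pi_x\left[\int_0^{T_r}\I\{|X_t|\ge2\rho\}dt\right]\le C\,\frac{H(x)}{H(x')}\,\EE^{v^*}_{x'}\left[\int_0^{T_r}\I\{|X_t|>\rho\}dt\right].
\]
For $x'=x$ this is (\ref{eDom}). For a fixed $x'$, the last expectation tends to zero as $\rho\to\infty$, because $\EE^{v^*}_{x'}[T_r]<\infty$. Since $H$ is bounded on each sphere and $r$ was arbitrary, Lemma \ref{lTail} completes the proof. $\hfill\Box$

\subsection{Proof of Theorem \ref{tBall}}\label{ssBall}

\par\noindent\textit{Proof of Theorem \ref{tBall}.} (a) Fix $r>0$. Let $g_R$ solve
\begin{equation}\label{eHJB}
\tfrac12{\rm tr}\,D^2g+b_0\cdot Dg+\theta|Dg|=-1
\end{equation}
in $\{r/2<|x|<R\}$ with zero boundary values. By It\^o's formula, $g_R(x)$ is the maximal mean exit time from this annulus in ${\cal M}(b_0,\theta)$, and the maximum is attained by a selector. So $g_R$ increases with $R$, and it is bounded at each point by Proposition \ref{pRec}. By Proposition \ref{pPDE}(b,c), the limit $g\ge0$ is a $C^2$ solution of (\ref{eHJB}) in $\{|x|>r/2\}$. Since $g(x)\ge\EE^\pi_x[T_{r/2}]$ and the drift is bounded, $g(x)\to\infty$ as $|x|\to\infty$.

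Proposition \ref{pPDE}(b) with $\rho=r/4$ gives a constant $C_1$ such that $|Dg|\le C_1(1+g)$ on $\{|x|\ge r\}$. Let $q:=1+2(\theta-\theta')/C_1$. For $|a|\le\theta'$ and $|x|\ge r$, we have $L^ag\le-1-(\theta-\theta')|Dg|$, and therefore
\[
L^a(1+g)^q=q(1+g)^{q-1}\left[L^ag+\frac{(q-1)|Dg|^2}{2(1+g)}\right]\le-q(1+g)^{q-1}.
\]
Thus, for every strategy in ${\cal M}(b_0,\theta')$ and $|x|>r$,
\[
\EE^\pi_x\left[\int_0^{T_r}(1+g(X_t))^{q-1}dt\right]\le(1+g(x))^q.
\]
As $(1+g)^{q-1}\to\infty$ at infinity, the hypothesis of Lemma \ref{lTail} holds.

(b) Let $b$, $L^a$, $w$, $V$ and $h$ be as in Lemma \ref{lEx}, for any admissible $K$. For large $|x|$ we have $Dw\ne0$, and we put $n:=Dw/|Dw|$. Let $b_0$ be a bounded smooth vector field equal to $b(x,1)-\theta n(x)$ for large $|x|$. Denote by $\widetilde L$ the generators of ${\cal M}(b_0,\theta)$. For large $|x|$ and $|a|\le\theta$,
\[
\widetilde L^aw=-1-\theta|Dw|+a\cdot Dw\le-1.
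\]
The vector $z:=b(x,2)-b(x,1)$ is orthogonal to $n$, because $L^1w=L^2w$. By (\ref{eTame}), $|z|\le2|x|^{-1}\ln|x|$. For large $|x|$ define
\[
v^1:=\theta n,\qquad v^2:=z+\sqrt{\theta^2-|z|^2}\;n,
\]
and let $v^1=v^2=0$ elsewhere. Both strategies take values in the ball of radius $\theta$. For large $|x|$,
\[
\widetilde L^{v^1}=L^1,\qquad\widetilde L^{v^2}=L^2-\beta\,n\cdot D,\qquad\mbox{where }0\le\beta:=\theta-\sqrt{\theta^2-|z|^2}\le|z|^2/\theta.
\]
By (\ref{eTame}), $\beta|Dh|=o(1)$ and $\beta|D(w^2)|=o(|x|^2)$. Hence (\ref{eIneq}) implies conditions (i)--(iv) of Lemma \ref{lCrit} for a large $r_0$. $\hfill\Box$

\subsection{Proof of Theorem \ref{tWalk}}\label{ssWalk}

\par\noindent\textit{Proof of Theorem \ref{tWalk}.} Keep the notation of Lemma \ref{lEx}, and let $e_1,\dots,e_d$ be the coordinate vectors. For $x\in\Z^d$ and $a\in\{1,2\}$, put
\[
p(x\pm e_j|x,a):=\frac{1\pm b(x,a)\cdot e_j}{2d}.
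\]
These probabilities are at least $1/(4d)$ and satisfy the bound in the theorem. By Taylor's formula, the generator $\widetilde L^a$ of the walk satisfies
\[
\left|\widetilde L^au(x)-\frac1dL^au(x)\right|\le C\sup_{|y-x|\le1}|D^3u(y)|.
\]
By (\ref{eTame}), the right-hand side is $o(1)$ for $u=w,V,h$, and $o(|x|^2)$ for $u=w^2$. Since $d\ge2$, (\ref{eIneq}) implies conditions (i)--(iv) of Lemma \ref{lCrit} with $v^1\equiv1$, $v^2\equiv2$, $\varepsilon=1/(2d)$ and a large $r_0$. Finally, $w\ge|x|^2$ and $|Dw|=o(|x|^2)$, so $w(y)/w(x)\to1$ for neighbours $x,y$ as $|x|\to\infty$. Lemma \ref{lCrit} completes the proof. $\hfill\Box$

\subsection{Proof of Proposition \ref{pOpt}}\label{ssOpt}

\par\noindent\textit{Proof of Proposition \ref{pOpt}.} (a) By (\ref{eQphi}), $\zeta^a\cdot\nabla\varphi$ does not depend on $a$. Hence $b(x,a)\cdot Dw(x)$ does not depend on $a$ anywhere in $\R^d$. Together with (\ref{eIneq}), this gives the assertion about $c_0$.

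We use the notation of the proof of Lemma \ref{lCrit}. Let $v$ be stationary and $x\in S_{r_1}$. Dynkin's formula for $w$ at $T\wedge\vartheta_N$, with $N\to\infty$, gives
\[
w(x)=\EE^v_x[w(X_T)]+\EE^v_x[T]+\ell^v(x),\qquad\mbox{where }\ell^v(x):=\lim_{N\to\infty}N\,\PP^v_x(\vartheta_N<T)\ge0.
\]
Let $\tau$ and $\nu$ be as in Proposition \ref{pCycle} for the radii $r_0$ and $r_1$. On $[T,\tau]$ the process stays in a ball, so Dynkin's formula applies there directly. Consequently,
\[
\EE^v_x\left[\int_0^\tau(c_0(X_t)-1)dt\right]=\ell^v(x)+\EE^v_x[w(X_\tau)]-w(x).
\]
Since $X_\tau$ has the law $\nu$ under $\PP^v_\nu$, formula (\ref{eCycle}) yields
\begin{equation}\label{eDefect}
\int c_0\,d\mu_v=1+\frac{\int\ell^v\,d\nu}{\EE^v_\nu[\tau]}\ge1.
\end{equation}
In particular, $J(v)\ge1$.

For $v=v_R$, the function $L^vV$ is bounded above on $\R^d$, and $\EE^v_x[T]<\infty$. Hence $\EE^v_x[V(X_{T\wedge\vartheta_N})]$ is bounded in $N$. As $V/w\to\infty$, this gives $\ell^{v_R}=0$. Therefore
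\[
J(v_R)\le1+\sup_{\{w\ge R\}}\frac1{1+|x|^2}\to1\qquad\mbox{as }R\to\infty.
\]

Suppose that $J(v)=1$ for a stationary $v$. By (\ref{eDefect}), $v(x)$ is concentrated at $a=2$ for $\mu_v$-almost all $x$. By (\ref{eCycle}), for $\nu$-almost every starting point, action 2 is used at almost all times before $T$, almost surely. The proof of (\ref{eReach}) then gives $\ell^v\ge1/2$ $\nu$-almost everywhere. So $J(v)>1$ by (\ref{eDefect}), a contradiction.

(b) This is an application of James's theorem \cite{James}: a bounded closed convex subset of a Banach space on which every continuous linear functional attains its infimum is weakly compact. Let $\{\psi_n\}$ be a locally finite partition of unity on $\R^d$ by smooth radial functions with compact supports. Let $Y\subset\ell^1$ be the set of the sequences $(\int\psi_nd\mu_v)_n$ over all stationary $v$.

Suppose that the infimum of $J$ is attained for every cost $\sum_ny_n\psi_n$ with $(y_n)\in\ell^\infty$. Then every continuous linear functional attains its infimum on the closed convex hull of $Y$. This hull is therefore weakly compact, and it is norm compact by the Schur property of $\ell^1$. So the tails of the sequences in $Y$ are uniformly small. This means that the measures $\mu_v$ are tight, contrary to the assumption. $\hfill\Box$

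\begin{remark}
For the cost in Proposition \ref{pOpt}(a), the smooth function $u:=-w$ solves the optimality equation
\[
\min_{a\in{\bf A}}\{L^au(x)+c(x,a)\}=1
\]
on $\R^d$, with the optimal value $1$ on the right-hand side. The minimum is attained only at $a=2$, and yet the strategy $v\equiv2$ is not optimal. The obstruction is the term $\ell^v$ in (\ref{eDefect}). It is the counterpart of the violated Dubins--Savage condition in \cite[Remark 1]{PZ}.
\end{remark}

\section{Conclusion}\label{sConcl}

We considered uniformly elliptic diffusions in dimension $d\ge2$ whose controlled drift is bounded by $K(|x|)/|x|$, with $K$ positive and nondecreasing. Blanket stability implies uniform stability and uniform absorption throughout this class exactly when $K$ is bounded. For the identity diffusion matrix and a bounded drift with additive control in a ball, the implication can fail only at the largest blanket stable radius, and this failure does occur. The counterexample carries over to nearest-neighbour walks on $\Z^d$.

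We have not proved an analogue of Theorem \ref{tPos} for controlled walks, or for models with a controlled diffusion matrix. Both questions remain for future work.

\end{document}
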